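# A Short Convergence Proof for General Quasi Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Noor and Al-Shemas on the convergence of a projection algorithm for general quasi complementarity problems. The data are Lipschitz continuous, the two principal mappings are strongly monotone, and the constraint set is a moving translate of a closed convex set. Adding two projection inequalities and expanding a square yields the contraction factor $\sqrt{(k/2)^2+(t+\rho\gamma)^2}$ in place of the original $k+t+\rho\gamma$. The algorithm converges whenever the new factor is less than one. The printed theorem omits the condition $\rho\gamma<1-k$, which its proof needs, and we show that it is false without it. Our result contains the theorem with this condition restored.

## 1. Introduction

Projection methods solve variational inequalities and complementarity problems by iterating a map whose fixed points are the solutions. The approach goes back to Lions and Stampacchia [5], and Noor [7] applied it to constraint sets that move with the unknown. Noor and Al-Shemas [8] treated a problem involving four mappings $T,A,g,m$. Their main result, [8, Theorem 4.3], gives a range of step sizes for which the iteration converges. Its proof combines two reformulation lemmas, the nonexpansiveness of the projection $P_K$, and a chain of triangle inequalities in which $g$ and $m$ are each counted twice.

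The shortest other argument known to us is usually written for $g=I$, $A=0$. It combines the condition of Noor and Oettli [9] with a lemma of Nesterov and Scrimali [6] on moving sets; see Yao, Jolaoso and Shehu [12, (17)–(20)]. There one inserts an intermediate point and estimates separately the motion of the projected point and the motion of the set. These two estimates rest on the nonexpansiveness of $P_K$ and of $I-P_K$.

In this paper, the point and the set are moved together. The computation ordinarily used just to show that $P_K$ is nonexpansive then estimates a whole step of the algorithm, and it gives a smaller factor. We use only the variational characterization of the projection and Banach's fixed point theorem.

One correction is unavoidable. The proof in [8] requires $k+t+\rho\gamma<1$, but the printed step size interval comes from squaring this inequality, which loses the sign condition $\rho\gamma<1-k$. We give an example that satisfies all the printed hypotheses and has unbounded iterates. Our theorem covers every case with $k+t+\rho\gamma<1$, and further cases as well.

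Section 2 states the problems and Section 3 the algorithms. Section 4 contains the proof and the example, and derives the componentwise estimates of [8] from the same lemma.

## 2. Formulation and Basic Results

Let $H$ be a real Hilbert space; in [8] it is finite dimensional. Let $K\subset H$ be nonempty, closed and convex, let $T,A,g,m:H\to H$, and put

$$K(u)=m(u)+K,\qquad K^*(u)=\{w\in H:\langle w,z\rangle\ge0\ \text{ for all } z\in K(u)\}.$$

The general quasi variational inequality asks for $u\in H$ with

$$g(u)\in K(u),\qquad \langle Tu+A(u),\,z-g(u)\rangle\ge0\quad\text{for all } z\in K(u). \tag{2.1}$$

The general quasi complementarity problem, which is problem (2.4) of [8], asks for $u\in H$ with

$$g(u)\in K(u),\qquad Tu+A(u)\in K^*(u),\qquad \langle g(u),\,Tu+A(u)\rangle=0. \tag{2.2}$$

**Remark 2.1.** Every solution of (2.2) solves (2.1), by subtraction. Conversely, if $u$ solves (2.1) and $K(u)$ is a cone, as in the formulation of (2.2) in [8], then the choices $z=0$ and $z=2g(u)$ give (2.2). This is the classical argument of Karamardian [3].

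The projection $P_K$ is characterized as follows [4, Chapter I]:

$$p=P_K(w)\iff p\in K\ \text{ and }\ \langle p-w,\,z-p\rangle\ge0\ \text{ for all } z\in K. \tag{2.3}$$

## 3. Iterative Algorithms

Fix $\rho>0$. In the notation of [8, Remark 3.1], let

$$S(u)=u-g(u)+m(u),\qquad G(u)=u-\rho\,(Tu+A(u)),$$

$$F(u)=S(u)+P_K[G(u)-S(u)]. \tag{3.1}$$

**Lemma 3.1.** *The fixed points of $F$ are exactly the solutions of (2.1).*

**Proof.** Put $p=g(u)-m(u)$. The equation $F(u)=u$ reads $p=P_K[p-\rho(Tu+A(u))]$. By (2.3), this means that $p\in K$ and $\langle Tu+A(u),z-p\rangle\ge0$ for all $z\in K$, which is (2.1). ∎

The two algorithms of [8] can now be written as follows.

**ALGORITHM 3.1.** Starting from $u_0\in H$, set $u_{n+1}=F(u_n)$.

For the second algorithm, let $H=\mathbb R^d$, let $K$ be a product of closed intervals, and let $Tu=Mu+q$. Let $E$ be a positive diagonal matrix and $L$ a strictly triangular matrix.

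**ALGORITHM 3.2.** Starting from $u_0\in\mathbb R^d$, set

$$u_{n+1}=S(u_n)+P_K\big[u_n-\rho E\{Mu_n+q+L(u_{n+1}-u_n)+A(u_n)\}-S(u_n)\big].$$

Since $P_K$ acts coordinatewise and $L$ is strictly triangular, this determines the coordinates of $u_{n+1}$ one after another.

## 4. Convergence Analysis

Both algorithms are governed by one inequality. It is a rewriting of the classical firm nonexpansiveness of projections (see [2]), and we prove it directly.

**Lemma 4.1.** *Let $s_i,y_i\in H$ and $x_i=s_i+P_K(y_i-s_i)$ for $i=1,2$. Then*

$$\|x_1-x_2\|^2\le\|s_1-s_2\|^2+\|y_1-y_2\|^2.$$

**Proof.** By (2.3), $x_i-s_i\in K$ and $\langle x_i-y_i,\,z-(x_i-s_i)\rangle\ge0$ for all $z\in K$. Take $z=x_2-s_2$ for $i=1$, take $z=x_1-s_1$ for $i=2$, and add. With $x=x_1-x_2$, $s=s_1-s_2$ and $y=y_1-y_2$, the sum is $\langle x-y,x-s\rangle\le0$. Hence

$$\|x\|^2+\|x-s-y\|^2=\|s\|^2+\|y\|^2+2\langle x-y,\,x-s\rangle\le\|s\|^2+\|y\|^2. \qquad ∎$$

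**Definition 4.1.** A mapping $f:H\to H$ is *$\lambda$-Lipschitz* if $\|f(u)-f(v)\|\le\lambda\|u-v\|$ for all $u,v$. It is *$\mu$-strongly monotone*, where $\mu>0$, if $\langle f(u)-f(v),u-v\rangle\ge\mu\|u-v\|^2$ for all $u,v$.

If $f$ has both properties and $r>0$, expanding the square gives the familiar estimate (compare [5])

$$\|u-v-r(f(u)-f(v))\|^2\le(1-2r\mu+r^2\lambda^2)\,\|u-v\|^2. \tag{4.1}$$

**Theorem 4.1.** *Let $T$ be $\alpha$-strongly monotone and $\beta$-Lipschitz, and let $g$ be $\delta$-strongly monotone and $\sigma$-Lipschitz, with $\alpha\le\beta$ and $\delta\le\sigma$. Let $A$ be $\gamma$-Lipschitz and $m$ be $\eta$-Lipschitz. Put*

$$k=2\big(\eta+\sqrt{1-2\delta+\sigma^2}\,\big),\qquad t=\sqrt{1-2\alpha\rho+\beta^2\rho^2},$$

*and assume that*

$$\theta:=\sqrt{(k/2)^2+(t+\rho\gamma)^2}<1. \tag{4.2}$$

*Then (2.1) has a unique solution $u$, and for every $u_0$ the iterates of Algorithm 3.1 satisfy*

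$$\|u_n-u\|\le\theta^n\|u_0-u\|.$$

*Any solution of (2.2) equals $u$, and $u$ solves (2.2) if $K(u)$ is a cone.*

**Proof.** By (4.1), $S=(I-g)+m$ is $(k/2)$-Lipschitz and $G=(I-\rho T)-\rho A$ is $(t+\rho\gamma)$-Lipschitz. By Lemma 4.1, for all $v,w\in H$,

$$\|F(v)-F(w)\|^2\le\|S(v)-S(w)\|^2+\|G(v)-G(w)\|^2\le\theta^2\|v-w\|^2.$$

Banach's theorem gives a unique fixed point $u$ and the error bound. Lemma 3.1 and Remark 2.1 give the remaining assertions. ∎

Since $\theta\le k/2+t+\rho\gamma$, the inequality $k+t+\rho\gamma<1$ used in [8] implies (4.2). In terms of the step size interval, this reads as follows.

**Corollary 4.1** ([8, Theorem 4.3], with the sign condition restored). *The conclusions of Theorem 4.1 hold if (4.2) is replaced by*

$$\begin{gathered}\left|\rho-\frac{\alpha-\gamma(1-k)}{\beta^2-\gamma^2}\right|<\frac{\sqrt{(\alpha-\gamma(1-k))^2-k(2-k)(\beta^2-\gamma^2)}}{\beta^2-\gamma^2},\\[4pt] k<1,\qquad \alpha>\gamma(1-k)+\sqrt{k(2-k)(\beta^2-\gamma^2)},\end{gathered} \tag{4.3}$$

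*together with $\rho\gamma<1-k$.*

**Proof.** The first inequality forces $\beta>\gamma$. Squaring it gives

$$(\beta^2-\gamma^2)\rho^2-2(\alpha-\gamma(1-k))\rho+k(2-k)<0,$$

that is, $t^2<(1-k-\rho\gamma)^2$. As $1-k-\rho\gamma>0$, we obtain $\theta\le k+t+\rho\gamma<1$. ∎

The statement in [8] assumes only (4.3). The next example shows that this is not enough.

**Example 4.1.** Take $H=\mathbb R^2$, $K=\mathbb R^2_+$, $T=g=I$ and $\rho=1$, so that $\alpha=\beta=\delta=\sigma=1$ and $t=0$. For $\eta,\gamma>0$, let $w$ be the unit vector in the direction $(\gamma,\eta)$, and put

$$m(u)=\big(0,\ \eta\langle w,u\rangle\big),\qquad A(u)=\big(-\gamma\langle w,u\rangle,\ 0\big).$$

These mappings have Lipschitz constants $\eta$ and $\gamma$, so $k=2\eta$ and $\theta=\sqrt{\eta^2+\gamma^2}$. The point $u=0$ solves (2.2). For $\lambda\ge0$,

$$F(\lambda w)=(0,\eta\lambda)+P_K(\gamma\lambda,-\eta\lambda)=(\gamma\lambda,\eta\lambda)=\theta\lambda w.$$

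Thus $u_0=w$ gives $u_n=\theta^nw$. In this family the error bound of Theorem 4.1 is attained, and (4.2) is necessary and sufficient for convergence to $0$ from every starting point.

Now choose $\eta=2/5$ and $\gamma=19/20$. Then $k=4/5<1$, the condition on $\alpha$ in (4.3) reads $1>0.19+\sqrt{0.0936}$, and the step size interval is $8/13<\rho<16$. So all of (4.3) holds for $\rho=1$. Nevertheless $\theta=\sqrt{17}/4>1$, and $\|u_n\|\to\infty$.

**Remark 4.1.** For $g=I$ and $A=0$, the contraction factor is $2\eta+t$ in [8], $\eta+t$ in the argument of [6, 9, 12], and $\sqrt{\eta^2+t^2}$ in Theorem 4.1. With $\rho=\alpha/\beta^2$, condition (4.2) becomes $\eta<\alpha/\beta$. Unique solvability in this range is due to Nesterov and Scrimali [6], whose method solves an auxiliary variational inequality at each step; see also Wachsmuth [11]. Theorem 4.1 reaches the same range with one projection per step. We are not aware of an earlier statement of the factor (4.2).

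Lemma 4.1 also yields the componentwise estimates of [8] for Algorithm 3.2, which follow the approach of Ahn [1] and Pang [10]. Below, absolute values and inequalities are taken entrywise.

**Theorem 4.2.** *In the setting of Algorithm 3.2, suppose that $C$ and $N$ are nonnegative matrices with*

$$|S(u)-S(v)|\le C|u-v|,\qquad |A(u)-A(v)|\le N|u-v|\qquad\text{for all } u,v.$$

*Put $Q=(I-\rho E|L|)^{-1}\big(C+\rho EN+|I-\rho E(M-L)|\big)$. Then, for $n\ge1$,*

$$|u_{n+1}-u_n|\le Q\,|u_n-u_{n-1}|,$$

*and, for $n\geq0$ and every solution $u$ of (2.1),*

$$|u_{n+1}-u|\le Q\,|u_n-u|.$$

*If the spectral radius of $Q$ is less than one, then (2.1) has a unique solution and $u_n$ converges to it.*

**Proof.** Write the algorithm as $u_{n+1}=\Phi(u_n)$, and let $x=\Phi(u)-\Phi(v)$. In one dimension, Lemma 4.1 implies $|x_1-x_2|\le|s_1-s_2|+|y_1-y_2|$. Applying this to each coordinate gives

$$|x|\le\big(C+\rho EN+|I-\rho E(M-L)|\big)|u-v|+\rho E|L|\,|x|.$$

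The matrix $\rho E|L|$ is nonnegative and nilpotent, so $(I-\rho E|L|)^{-1}=\sum_{j\ge0}(\rho E|L|)^j\ge I$. Therefore $|\Phi(u)-\Phi(v)|\le Q|u-v|$.

By Lemma 3.1, the fixed points of $\Phi$ are the solutions of (2.1) with $E(T+A)$ in place of $T+A$. Since $K(u)$ is a product of intervals, (2.1) splits into scalar inequalities, and the factor $E$ does not change its solutions. Both estimates follow.

If the spectral radius of $Q$ is less than one, then $\sum Q^n$ converges. By the first estimate, $(u_n)$ is a Cauchy sequence, and its limit is a fixed point of the continuous map $\Phi$. The second estimate gives uniqueness. ∎

**Remark 4.2.** In [8, Theorem 4.1] it is assumed that $|g(u)-g(v)|\le B|u-v|$ and $|m(u)-m(v)|\le W|u-v|$, so one may take $C=I+B+W$. The estimates stated there have $2C$ in place of $C$ and therefore follow from Theorem 4.2. The resulting matrix in [8] is at least $2I$ entrywise, so the spectral radius hypothesis of [8, Theorem 4.2] is never met. Bounding $S$ directly avoids this: for instance, one may take $C=W$ when $g=I$.
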